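# Positive Definite Covariance Estimation From Sketches of Nearly Minimal Size: The Price in Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—A $d\times d$ covariance matrix with $k$ nonzero entries per row has about $dk/2$ free parameters, and the covariance of an $m$-dimensional sketch has about $m^2/2$. This work studies how many samples are needed when the oversampling ratio $\alpha=m^2/(dk)$ is a constant. For every $\alpha>1$ we construct a sketch and a polynomial-time positive definite estimator, based on a nonconvex penalty, with squared Frobenius error at most $(d^2/n)(d/k)^{2\omega+o(1)}$. We prove that every sketch and estimator must have $\omega\ge\log\frac{\alpha}{\alpha-1}$. Our exponent matches this bound to leading order both as $\alpha\to1$ and as $\alpha\to\infty$. Thus polynomially many samples suffice exactly when $\alpha>1$. Gaussian sketches require $\omega\ge1/(\alpha-1)$, which is exponentially larger near the threshold. For general linear measurements of sparse vectors, our upper and lower bounds coincide for every $\alpha$.

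## I. INTRODUCTION

Large covariance matrices can be estimated from few samples when they are sparse, and an eigenvalue constraint makes the estimate positive definite [2, 3]. When the data cannot be stored, one may keep only the sketches $\mathbf y_t=\mathbf A\mathbf x_t$, where $\mathbf A\in\mathbb R^{m\times d}$ and $m\ll d$. Wen, Yang, Liu and Qiu [1] proposed positive definite estimators with nonconvex penalties and extended them to this setting. For sketched data they proved convergence of an algorithm to a stationary point. They did not determine how small the sketch can be, or how many samples it then needs.

Dasarathy, Shah, Bhaskar and Nowak [4] showed that $\ell_1$ minimization recovers a matrix $\mathbf\Sigma$ with $k$ nonzeros per row from $\mathbf A\mathbf\Sigma\mathbf A^T$ when $m$ is of order $\sqrt{dk}\log d$. They left the analysis of the penalized estimator under sampling noise open. Other work uses rank-one measurements [5–7] or a new projection for each sample [8]. For vectors with a known prior and a fixed fraction of nonzero entries, stable recovery is possible near the parameter count [9, 10]. Those results do not cover the product structure of a covariance sketch or a vanishing fraction of nonzero entries.

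This work describes the trade-off between sketch size and sample size down to the parameter count. Let $m^2\approx\alpha dk$ with $\alpha>1$ fixed. We show that the number of samples needed for Frobenius error at most one is
$$n=d^2(d/k)^{2\omega+o(1)},\qquad \log\frac{\alpha}{\alpha-1}\le\omega\le\Omega(\alpha),$$
where $\Omega$ is explicit. The ratio of the two bounds tends to one at both ends of the range of $\alpha$. The lower bound holds for all sketches and estimators, and the upper bound is attained in polynomial time. By comparison, the guarantee in [4] needs $\alpha$ of order $\log^2d$.

The sketch records the variables with very different gains. An entry recorded weakly does not use up a dimension of the sketch while stronger entries are being located. Several ingredients come from earlier work:

- Unequal gains were used for support detection in [12] and for superposition codes in [13].
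- Our penalty is a description length, as in minimum complexity pursuit [14].
- Removing leftover errors by repeated hashing follows [15].
- The factor $t^{-1/2}$ in our gain distribution comes from the autoconvolution example of [16].
- Lower bounds for sparse recovery through channel capacity appear in [11].

Capacity alone does not detect the blow-up at $\alpha=1$. We obtain it from a differential inequality: information about the support can be gained only by spending dimensions on the values of the entries. To our knowledge, this inequality and the resulting trade-off are new.

Section II states the model, Section III gives the sketch and the estimator, and Section IV contains the statistical bounds. Section V treats general linear sketches, Section VI tabulates the exponents, and Section VII concludes. The main proofs are in the appendices.

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms. The vectors $\mathbf e_i$ form the standard basis, $\otimes$ is the Kronecker product, and $I(\cdot)$ is the indicator. Entropy, mutual information and binary entropy are $\mathsf H$, $\mathsf I$ and $h_2$. Logarithms are natural unless a base is shown. A *matching* is a set of matrix positions with no two in the same row or column.

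## II. BACKGROUND

*A. Sketching Model*

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d. with mean zero and covariance $\mathbf\Sigma$, and put $\mathbf R=n^{-1}\sum_t\mathbf x_t\mathbf x_t^T$. One matrix $\mathbf A$ is drawn independently of the data and used for all samples. The sample covariance of the sketches is $\mathbf Y=\mathbf A\mathbf R\mathbf A^T$.

Let $\mathcal S_k$ be the set of $d\times d$ matrices with at most $k$ nonzeros in each row and column. Fix $0<\varepsilon\le1/2$ and let
$$\mathcal U_k=\{\mathbf\Sigma\in\mathcal S_k:\ \mathbf\Sigma=\mathbf\Sigma^T,\ \mathbf\Sigma\succeq\varepsilon\mathbf I,\ \max_i\Sigma_{ii}\le1\}.$$
Throughout, $d\to\infty$ and
$$k/\log d\to\infty,\qquad k\le d^{1-c},\qquad m^2/(dk)\to\alpha,\tag{1}$$
for constants $c>0$ and $\alpha>1$. We write $D=d/k$ and $L=\log D$.

*B. Exponents*

Let $F(h)=\int_0^he^tt^{-1/2}dt$, and let $h(\alpha)$ solve $F(h)^2=\pi/(\alpha-1)$. Define
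$$\Lambda(\alpha)=\log\frac{\alpha}{\alpha-1},\qquad \Omega(\alpha)=\min\Big\{2h(\alpha),\ \frac1{\alpha-1}\Big\}.\tag{2}$$
Since $F(h)\sim e^h/\sqrt h$ as $h\to\infty$,
$$\Omega=\Lambda+\log(\pi\Lambda/2)+o(1)\qquad(\alpha\downarrow1).$$
As $\alpha\to\infty$, both $\Lambda$ and $\Omega$ are $(1+o(1))/\alpha$.

## III. PROPOSED SKETCH AND NONCONVEX ESTIMATOR

The construction uses constants $\alpha_1\in(1,\alpha)$ and $V'>0$, integers $q,q_0\ge3$, and a probability law $\mu$ on an interval $[0,h]$. They are chosen in Appendix A and do not depend on $d$. Put $Q=q^2$ and $\rho=(1-\sqrt{\alpha_1/\alpha})/5$.

*A. Main Step*

Let $B=\lfloor\sqrt{\alpha_1dk}/q\rfloor$. Independently for each variable $i$, draw a uniform group $\chi(i)\in\{1,\dots,B\}$, a depth $\ell_i\sim\mu$ and a vector $\mathbf g_i\sim\mathcal N(0,\mathbf I_q)$. The main part of $\mathbf A$ has $Bq$ rows, and its $i$th column is
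$$D^{-\ell_i}\,\mathbf e_{\chi(i)}\otimes\mathbf g_i.$$

Let $\tau$ be an upper bound on $\|\mathbf R-\mathbf\Sigma\|_F$, and set $\nu=\tau/B$. For groups $u<u'$, let $\mathcal C=\chi^{-1}(u)\times\chi^{-1}(u')$ and let $\mathbf Y_{uu'}$ be the corresponding $q\times q$ block of $\mathbf Y$. Write $\mathbf\Phi\mathbf z=\sum_{(i,j)\in\mathcal C}z_{ij}\mathbf g_i\mathbf g_j^T$. We solve
$$\min_{\mathbf z}\ \operatorname{pen}(\mathbf z):=\sum_{z_e\ne0}\big(1+\log_D|z_e|\big)\quad\text{subject to}\quad\|\mathbf Y_{uu'}/\nu-\mathbf\Phi\mathbf z\|_F\le L.\tag{3}$$
The minimum is over integer arrays on $\mathcal C$ with $\|\mathbf z\|_{\max}\le D^{V'}$ whose support is a matching of size at most $Q$. If none is feasible, take $\mathbf z=0$. There are $d^{O(1)}$ such arrays, so enumeration finds a global minimizer.

Set $X_{ij}=X_{ji}=\nu D^{\ell_i+\ell_j}z_{ij}$ on $\mathcal C$, and set $X_{ij}=0$ when $\chi(i)=\chi(j)$. Then *prune* $\mathbf X$: keep the $k$ entries of largest magnitude in each row, and afterwards do the same in each column.

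*B. Correction Rounds*

For $j=1,\dots,\lceil\sqrt L\rceil$, put $q_j=q_0j^2$ and $B_j=\lfloor\rho m/(q_0j^4)\rfloor$. Fix unit vectors $\mathbf f_1,\dots,\mathbf f_d\in\mathbb R^{q_j}$ with
$$\|\mathbf f_i\pm\mathbf f_{i'}\|\ge d^{-2/q_j}\qquad(i\ne i').\tag{4}$$
They exist by greedy selection, because a spherical cap of chordal radius $b\le1$ has measure at most $b^{q_j-1}$.

Append to $\mathbf A$ two independent matrices $\mathbf A_j,\mathbf A_j'$. In each of them, column $i$ is $\pm\mathbf e_u\otimes\mathbf f_i$, with an independent uniform sign and an independent uniform $u\in\{1,\dots,B_j\}$.

In round $j$ we form $\mathbf A_j(\mathbf R-\mathbf X)\mathbf A_j'^T$ from $\mathbf Y$ and the current estimate. We fit each of its $B_j^2$ blocks in least squares by the sketch of a matrix with at most one nonzero entry, located at a position hashed to that block. We add all these fits to $\mathbf X$ and prune.

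The rounds use at most $4\rho m$ rows, so $\mathbf A$ has at most $m$ rows for large $d$. Let $\hat{\mathbf X}$ be the symmetric part of the final $\mathbf X$. The estimator $\hat{\mathbf\Sigma}$ is the Frobenius projection of $\hat{\mathbf X}$ onto $\{\mathbf M\succeq\varepsilon\mathbf I\}$.

**Theorem 1.** Assume (1), and fix $\beta>\Omega(\alpha)$, $\delta\in(0,1)$ and $V>0$. The constants can be chosen so that the following holds for all large $d$. Let $\mathbf\Sigma\in\mathcal S_k$ and $\mathbf R$ be any symmetric matrices with $\|\mathbf R-\mathbf\Sigma\|_F\le\tau$ and $\|\mathbf\Sigma\|_{\max}\le d^V\tau$. Then, with probability at least $1-\delta$ over $\mathbf A$,
$$\|\hat{\mathbf X}-\mathbf\Sigma\|_F\le D^\beta\tau.$$
The estimator uses $d^{O(1)}$ arithmetic operations.

*Proof:* See Appendix A.

The perturbation $\mathbf R-\mathbf\Sigma$ is arbitrary, so it may include the small entries of an approximately sparse covariance matrix. The degree of the polynomial running time depends on the fixed parameters and is large.

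## IV. STATISTICAL PROPERTIES

**Theorem 2.** Assume (1), and fix $\beta>\Omega(\alpha)$, $\delta\in(0,1)$ and $K,V>0$. For all large $d$, the sketch and estimator of Section III satisfy
$$P\Big(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F^2\le\frac{d^2}{n}D^{2\beta}\Big)\ge1-\delta$$
for every $n\le d^V$ and every distribution with $\mathbf\Sigma\in\mathcal U_k$ and $\max_iEx_i^4\le K$.

*Proof:* We have $E\|\mathbf R-\mathbf\Sigma\|_F^2\le Kd^2/n$. Hence $\tau=d\sqrt{2K/(\delta n)}$ bounds $\|\mathbf R-\mathbf\Sigma\|_F$ with probability at least $1-\delta/2$. Also $\|\mathbf\Sigma\|_{\max}\le\sqrt K\le d^V\tau$. Apply Theorem 1 conditionally on $\mathbf R$, with failure probability $\delta/2$ and a slightly smaller exponent. The final projection does not increase the error. ∎

The matrix $\hat{\mathbf X}$ has at most $2k$ nonzeros per row. It equals $\hat{\mathbf\Sigma}$ once its error is below the gap between $\varepsilon$ and the least eigenvalue of $\mathbf\Sigma$.

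In the next theorem the estimator may use $\mathbf A$ and all the individual sketches $\mathbf y_t$.

**Theorem 3.** Assume (1), and let the data be Gaussian.

(i) Fix $0<\beta<\Lambda(\alpha)$. There is $c_0>0$ such that, for all large $d$, all $n\ge dD^{2\beta}\log^2d$, every distribution of $\mathbf A$ and every estimator,
$$\sup_{\mathbf\Sigma\in\mathcal U_k}P\Big(\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F^2\ge c_0\frac{d^2}{n}D^{2\beta}\Big)\ge c_0.$$

(ii) If $\mathbf A$ has i.i.d. standard Gaussian entries, the same conclusion holds for every $0<\beta<1/(\alpha-1)$.

*Proof:* See Appendix B.

These theorems locate the threshold for polynomial sample size. If $\alpha>1$, polynomially many samples give any inverse polynomial accuracy.

Suppose instead that $\limsup m^2/(dk)\le1$. An estimator can ignore extra rows and extra samples, so Theorem 3 applies with $\alpha$ arbitrarily close to one, and hence with $\beta$ arbitrarily large. For every polynomial $n$, the worst-case squared error is then at least of order $d/\log^2d$, with probability bounded away from zero.

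## V. EXTENSION TO GENERAL LINEAR SKETCHES

In a covariance sketch, the gain of entry $(i,j)$ is a product of two gains. Without this restriction, the exponent can be determined exactly.

Let $M\to\infty$, $M^c\le s\le M^{1-c}$ and $N/s\to\alpha>1$, and fix $V\ge\Lambda(\alpha)+1$. A $(\beta,\delta)$-*scheme* consists of a random matrix $\mathbf\Phi\in\mathbb R^{N\times M}$ and a decoder. The decoder receives $\mathbf\Phi$, $\tau$ and $\mathbf\Phi(\mathbf x+\mathbf w)$. For each $s$-sparse $\mathbf x$ with $\|\mathbf x\|_{\max}\le M^V\tau$ and each $\mathbf w$ with $\|\mathbf w\|\le\tau$, it must achieve
$$P\big(\|\hat{\mathbf x}-\mathbf x\|\le(M/s)^\beta\tau\big)\ge1-\delta.$$

**Theorem 4.** If $\beta>\Lambda(\alpha)$, then for every $\delta>0$ a $(\beta,\delta)$-scheme with a polynomial-time decoder exists for all large $M$. If $\beta<\Lambda(\alpha)$, there is $\delta>0$ for which no $(\beta,\delta)$-scheme exists when $M$ is large.

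*Proof:* See Appendix C.

Equivalently, for arbitrarily small constant failure probability, the threshold number of measurements for approximation factor $(M/s)^\beta$ is
$$N=\frac{(1+o(1))\,s}{1-e^{-\beta}}.$$

## VI. NUMERICAL VALUES

The table evaluates the exponents in Theorems 2 and 3.

| $\alpha$ | Lower bound $\Lambda$, all sketches | Proposed sketch, $\Omega$ | Lower bound, Gaussian sketch |
|---|---|---|---|
| 5 | 0.22 | 0.25 | 0.25 |
| 1.5 | 1.10 | 1.68 | 2 |
| 1.1 | 2.40 | 3.55 | 10 |
| 1.01 | 4.62 | 6.48 | 100 |

## VII. CONCLUSION

A sparse covariance matrix can be estimated in polynomial time, from polynomially many samples, with a sketch that exceeds the parameter count by any fixed percentage. The exponent $\omega$ that measures the cost in samples grows like $\log\frac1{\alpha-1}$, and no sketch improves its leading constant. Gaussian sketches are far from optimal in this regime. The exact exponent of covariance sketching at a fixed $\alpha$ remains open within $[\Lambda,\Omega]$, as does a fast decoder that attains it.

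## APPENDIX A

We prove Theorem 1. For $v>0$ define
$$c_v(x)=I(1\le|x|\le D^v)+\min\{(\log_D|x|)_+,\,v\},$$
with $c_v(0)=0$. This is nondecreasing in $v$ and at most $1+v$.

**Lemma 1.** If $\beta>\Omega(\alpha)$, there are $\alpha_0\in(1,\alpha)$, $h\ge0$, $v_0>0$ and a law $\mu$ on $[0,h]$ such that $2h+v_0<\beta$ and, for independent $\ell,\ell'\sim\mu$,
$$E\,c_v(bD^{-\ell-\ell'})\le\alpha_0v\qquad(b\in\mathbb R,\ v\ge v_0).\tag{5}$$

**Lemma 2.** Let $\mathbf w$ be a fixed array on $\mathcal C$ with at most two nonzeros in each row and column. If at least $10q$ of its entries have magnitude at least $W$, then
$$P(\|\mathbf\Phi\mathbf w\|_F\le b)\le C_q(b/W)^Q\qquad(b>0).$$

Fix the constants of Lemma 1, any $\alpha_1\in(\alpha_0,\alpha)$, and $V'=(V+1)/c$. For a block put $x_{ij}=D^{-\ell_i-\ell_j}\Sigma_{ij}/\nu$, so that $|x_{ij}|\le D^{V'}$. Let $S\subset\mathcal C$ be the support of $\mathbf x$.

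**Lemma 3.** There is $C$, independent of $q$, such that the following holds for every large fixed $q$ and all large $d$. For each block, $E|S|^2\le2Q^2$. With probability at least $1-C/Q$, we have $|S|\le Q$, and the solution of (3) satisfies $|z_e-x_e|\le2D^{v_0}$ at all but $10q$ positions.

Call $\mathbf X$ *$(s,b)$-close* if $\mathbf X-\mathbf\Sigma$ has Frobenius norm at most $b$ outside an exceptional set of at most $s$ positions.

**Lemma 4.** Pruning an $(s,b)$-close matrix gives a $(4s,4b)$-close matrix in $\mathcal S_k$.

**Proof of Lemma 1:** By continuity, choose $\alpha_0\in(1,\alpha)$ with $\Omega(\alpha_0)<\beta$. If $1/(\alpha_0-1)<\beta$, take $h=0$ and $v_0=1/(\alpha_0-1)$. Then $c_v\le1+v\le\alpha_0v$ for $v\ge v_0$.

Otherwise take $h=h(\alpha_0)$ and $0<v_0<\beta-2h$. Let $\ell=h-t$, where $t$ has density $e^tt^{-1/2}/F(h)$ on $(0,h)$. The sum of two independent copies of $t$ has density $\psi(y)=e^yW(y)/F(h)^2$ for $y>0$, where
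$$W(y)=\int_0^1\frac{I(\max\{u,1-u\}<h/y)}{\sqrt{u(1-u)}}\,du.$$
The function $W$ is nonincreasing and at most $\pi$. Let $\Psi(y)=\int_y^\infty\psi$. For $y>0$,
$$1-\Psi(y)\ge\frac{W(y)(e^y-1)}{F(h)^2}\ge\psi(y)-\frac{\pi}{F(h)^2}.$$
Thus $\psi+\Psi\le1+\pi/F(h)^2=\alpha_0$, and this also holds for $y\le0$. For $b\neq0$ put $b'=\log_D|b|-2h$. The left side of (5) equals
$$\int_0^v[\psi(y-b')+\Psi(y-b')]\,dy\le\alpha_0v.\qquad∎$$

**Proof of Lemma 2:** The support of $\mathbf w$ is a bipartite graph of maximum degree two. Each edge touches, or is joined by an edge to, at most four others. We can therefore choose an induced matching $(i_t,j_t)$, $t\le2q$, with $|w_{i_tj_t}|\ge W$.

Put $\mathbf b_t=\sum_jw_{i_tj}\mathbf g_j$. Conditionally on all vectors other than the $\mathbf g_{i_t}$, the matrix $\mathbf\Phi\mathbf w$ is a translate of $\sum_t\mathbf g_{i_t}\mathbf b_t^T$. Its density on $\mathbb R^Q$ is at most
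$$\det\Big(\sum_t\mathbf b_t\mathbf b_t^T\Big)^{-q/2}\le W^{-Q}\det(\mathbf G\mathbf G^T)^{-q/2},$$
where $\mathbf G$ has columns $\mathbf b_t/w_{i_tj_t}$.

Since the matching is induced, $\mathbf G$ is a standard Gaussian $q\times2q$ matrix plus an independent shift. Write $\det(\mathbf G\mathbf G^T)$ as the product of the squared distances of the rows from the span of the preceding rows. Given the shift and the preceding rows, each factor is a noncentral $\chi^2$ variable with at least $q+1$ degrees of freedom. Its moment of order $-q/2$ is at most that of a central $\chi^2_{q+1}$ variable, which is finite. Integrating the density over a ball of radius $b$ proves the lemma. ∎

**Proof of Lemma 3:**

*Step 1: typical groups and depths.* There are at most $dk/2$ nonzero off-diagonal pairs of $\mathbf\Sigma$. Each falls in the block with probability $2/B^2$, and $dk/B^2\to Q/\alpha_1$. Disjoint pairs are independent. The expected number of ordered couples of pairs that share an index and both fall in the block is at most $2dk^2/B^3=o(1)$.

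Hence $S$ is a matching with probability $1-o(1)$. The mean and variance of $|S|$ are at most $Q/\alpha_1+o(1)$, which gives $E|S|^2\le2Q^2$. By (5), the sum $Z_v=\sum_{e\in S}c_v(x_e)$ satisfies, for each fixed $v\ge v_0$,
$$EZ_v\le(\alpha_0/\alpha_1+o(1))Qv,\qquad\operatorname{Var}Z_v\le(1+v)^2Q.$$

Choose $\theta>0$ with $(1+\theta)^2\alpha_0/\alpha_1\le1-\theta$. Apply Chebyshev's inequality on a finite grid $v_0(1+\theta)^i$ and use monotonicity in $v$. Apply Markov's inequality to $|\mathcal C|$, whose mean is $O(D)$. With probability at least $1-C/Q$, the set $S$ is a matching and
$$|S|\le Q,\qquad|\mathcal C|\le LD,\qquad Z_v\le(1-\theta)Qv\quad(v_0\le v\le V'+1).\tag{6}$$

*Step 2: feasibility.* Round $\mathbf x$ toward zero to an integer array $\mathbf x^\circ$. The matrices $\mathbf g_i\mathbf g_j^T$ are orthogonal in expectation, so
$$E\|\mathbf Y_{uu'}/\nu-\mathbf\Phi\mathbf x^\circ\|_F^2\le2Q\Big(\frac{\tau^2}{B^2\nu^2}+E|S|\Big)=O(1).$$
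On the event of Step 1, $\mathbf x^\circ$ is therefore feasible in (3), except with probability $o(1)$. In that case the solution satisfies
$$\operatorname{pen}(\mathbf z)\le\operatorname{pen}(\mathbf x^\circ),\qquad\|\mathbf\Phi(\mathbf z-\mathbf x^\circ)\|_F\le2L.\tag{7}$$

*Step 3: counting competitors.* Condition on groups and depths in the event of Step 1, and put $r=10q$. Consider the arrays $\mathbf z$ in the search set of (3) with $\operatorname{pen}(\mathbf z)\le\operatorname{pen}(\mathbf x^\circ)$ for which the $r$th largest magnitude in $\mathbf w=\mathbf z-\mathbf x^\circ$ lies in $[D^v,2D^v)$. Here $D^v$ ranges over the $O(L)$ values $2^iD^{v_0}\le2D^{V'}$ with $i\ge0$.

Let $T$ be the positions of the $r$ largest magnitudes in $\mathbf w$, and let $S_+=\{e:|x_e^\circ|>4D^v\}$. We count the arrays in three parts.

First, the set $T$ and the values of $\mathbf z$ on it can be chosen in at most $D^{r(1+V')+o(1)}$ ways.

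Second, on $S_+\setminus T$ we have $|w_e|<2D^v$, so there are at most $D^{v|S_+|+o(1)}$ choices.

Third, $|z_e|\ge|x_e^\circ|/2$ on $S_+\setminus T$, and each entry of $\mathbf x^\circ$ has penalty at most $1+V'$. The part of $\mathbf z$ outside $T\cup S_+$ therefore has penalty at most
$$\Pi=\operatorname{pen}(\mathbf x^\circ|_{\mathcal C\setminus S_+})+r(1+V')+o(1).$$
The number of arrays in the search set with penalty at most $\Pi$ is bounded by
$$D^\Pi\sum_{\mathbf z}D^{-\operatorname{pen}(\mathbf z)}\le D^\Pi\sum_{i=0}^Q\Big(\frac{|\mathcal C|}{D}\sum_{1\le|a|\le D^{V'}}\frac1{|a|}\Big)^i=D^{\Pi+o(1)}.$$

Define $v'$ by $D^{v'}=5D^v$. Comparing term by term gives
$$v|S_+|+\operatorname{pen}(\mathbf x^\circ|_{\mathcal C\setminus S_+})\le Z_{v'}.$$
By (6), the total number of competitors is at most $D^{(1-\theta)Qv+2r(1+V')+o(1)}$.

The support of each $\mathbf w$ lies in a union of two matchings. By Lemma 2, each competitor satisfies (7) with probability at most $D^{-Qv+o(1)}$. If $q$ is large enough that $\theta q^2v_0>20q(1+V')$, the union bound over all competitors and all $v$ is $o(1)$. Thus fewer than $r$ entries of $\mathbf w$ have magnitude at least $D^{v_0}$. ∎

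**Proof of Lemma 4:** In each row, map the discarded positions $e$ with $\Sigma_e\ne0$ injectively to kept positions $e'$ with $\Sigma_{e'}=0$. The new error at $e$ is
$$|\Sigma_e|\le|\Sigma_e-X_e|+|X_{e'}-\Sigma_{e'}|.$$
Add $e$ to the exceptional set whenever $e'$ is exceptional. The exceptional set at most doubles, and the squared error outside it at most triples. Repeat this argument for the columns. ∎

**Proof of Theorem 1:** Choose $q_0$ so that $2h+v_0+4/(cq_0)<\beta$. A small constant $\varrho_1$ is chosen below, independently of $q$, and $q$ is chosen last.

*Main step.* Declare the following positions exceptional, together with their transposes:

- the at most $10q$ positions left over by Lemma 3 in each block where its conclusion holds;
- the supports of $\mathbf x$ and $\mathbf z$ in the other blocks;
- the nonzero positions of $\mathbf\Sigma$ with $\chi(i)=\chi(j)$.

By Lemma 3 and the Cauchy–Schwarz inequality, their expected number is at most
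$$C'qB^2+d+dk/B\le C''m^2/q,$$
where $C',C''$ do not depend on $q$. The squared error elsewhere is at most $2QB^2(2\nu D^{2h+v_0})^2$. Take $q$ large and apply Markov's inequality and Lemma 4. With probability at least $1-\delta/2$, the pruned estimate is $(\varrho_1m^2,\tau_1)$-close, where $\tau_1=12qD^{2h+v_0}\tau$.

*Round $j$.* Suppose that $\mathbf X\in\mathcal S_k$ is $(s_j,\tau_j)$-close, with $s_j=\varrho_jm^2$ and $\tau_j\ge\tau$. Write $\mathbf R-\mathbf X=\mathbf T+\mathbf Z$, where $\mathbf T$ is the restriction of $\mathbf\Sigma-\mathbf X$ to the exceptional set. Then $\mathbf T\in\mathcal S_{2k}$ and $\|\mathbf Z\|_F\le2\tau_j$. Both matrices are independent of $\mathbf A_j$ and $\mathbf A_j'$.

The random signs give $E\|\mathbf A_j\mathbf Z\mathbf A_j'^T\|_F^2=\|\mathbf Z\|_F^2$. The expected number of nonzeros of $\mathbf T$ that share a block with another nonzero is at most $s_j(s_j/B_j^2+4k/B_j)$. With probability at least $1-\delta/(4j^2)$, neither random quantity exceeds $8j^2/\delta$ times its mean.

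By (4), distinct matrices $\mathbf f_i\mathbf f_{i'}^T$ have inner product at most $1-d^{-4/q_j}/2$ in magnitude. So the sketch of a matrix with at most two nonzeros has norm at least $d^{-2/q_j}/2$ times the norm of that matrix. Consider a block containing at most one nonzero of $\mathbf T$. The least squares fit there differs from $\mathbf T$ by at most $4d^{2/q_j}$ times the norm of the corresponding block of $\mathbf A_j\mathbf Z\mathbf A_j'^T$.

In all other blocks, declare the nonzeros of $\mathbf T$ and the fitted position exceptional. After pruning, the estimate is $(\varrho_{j+1}m^2,\tau_{j+1})$-close, where
$$\varrho_{j+1}=C_1j^{10}\varrho_j\max\{\varrho_j,D^{-1/2}\},\qquad\tau_{j+1}=C_1j\,d^{2/q_j}\tau_j.$$
Here we used $k/m\le D^{-1/2}$. The constant $C_1\ge1$ depends only on $\rho$, $q_0$ and $\delta$.

*Conclusion.* Choose $\varrho_1<1$ so that $C_1j^{10}\varrho_1^{(3/2)^{j-1}/2}\le1$ for all $j\ge1$. Then $\varrho_{j+1}\le\varrho_j^{3/2}$ as long as $\varrho_j\ge D^{-1/2}$, which lasts $O(\log L)$ rounds. Each later round multiplies $\varrho_j$ by at most $D^{-1/4}$. At the end $\varrho_jm^2<1$, so the exceptional set is empty.

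The final error is at most
$$\tau_1\prod_{j\le\lceil\sqrt L\rceil}C_1j\,d^{2/(q_0j^2)}\le D^{2h+v_0+4/(cq_0)+o(1)}\tau\le D^\beta\tau.$$
The failure probabilities sum to less than $\delta$. Symmetrization does not increase the error. ∎

## APPENDIX B

We prove Theorem 3 through a linear model. Let $\mathbf\Phi\in\mathbb R^{N\times M}$ have columns $\boldsymbol\phi_e$ and satisfy $\|\mathbf\Phi\|_2\le1$. Let $x_e=\xi_e\gamma_e$, where $\xi_e\sim\mathrm{Bernoulli}(p)$ and $\gamma_e\sim\mathcal N(0,1)$ are all independent. With an independent $\mathbf w\sim\mathcal N(0,\mathbf I_N)$, put
$$\tilde{\mathbf y}_t=\mathbf\Phi\mathbf x+\sigma_t\mathbf w,\qquad\sigma_t=\sqrt p\,e^{-t},\qquad\bar s=pM,\qquad L_p=h_2(p)/p.$$

**Lemma 5.** For every $t\ge0$,
$$\mathsf H(\boldsymbol\xi\mid\tilde{\mathbf y}_t)\ge L_p\big(Ne^{-t/L_p}-N+\bar s\big)-N/2.$$

**Lemma 6.** Let $p\to0$ and $\bar s\to\infty$. Suppose that an observation $\mathcal O$ satisfies $\mathsf H(\boldsymbol\xi\mid\mathcal O)\ge b\bar s\log(1/p)$ for a constant $b>0$. There is $\zeta>0$, depending only on $b$, such that eventually every estimator based on $\mathcal O$ has
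$$P(\|\hat{\mathbf x}-\mathbf x\|^2>\zeta^3\bar s)>\zeta.$$

**Proof of Lemma 5:** Let $\mathbf K=\sum_e\xi_e\boldsymbol\phi_e\boldsymbol\phi_e^T$, and let $\mathbf K_{-e}$ omit the term $e$. By the chain rule,
$$i(t):=\mathsf I(\boldsymbol\xi;\tilde{\mathbf y}_t)=\mathsf I(\mathbf x;\tilde{\mathbf y}_t)-\tfrac12E\log\det(\mathbf I+\sigma_t^{-2}\mathbf K).$$
The first term equals the differential entropy of $\tilde{\mathbf y}_t$, plus $Nt$, plus a constant. That entropy is nonincreasing in $t$, since adding independent noise does not decrease entropy. Differentiating gives
$$i'(t)\le N-u(t),\qquad u(t):=E\operatorname{tr}\big[\mathbf K(\sigma_t^2\mathbf I+\mathbf K)^{-1}\big].\tag{8}$$
Put $\lambda_e=\boldsymbol\phi_e^T(\sigma_t^2\mathbf I+\mathbf K_{-e})^{-1}\boldsymbol\phi_e$. By the Sherman–Morrison formula,
$$u(t)=p\sum_eE\frac{\lambda_e}{1+\lambda_e}.\tag{9}$$

Condition on $\boldsymbol\xi_{-e}$, and let $P_0,P_1$ be the Gaussian laws of $\tilde{\mathbf y}_t$ for $\xi_e=0,1$. Their likelihood ratio satisfies $dP_1/dP_0\ge\vartheta:=(1+\lambda_e)^{-1/2}$. The channel from $\xi_e$ to $\tilde{\mathbf y}_t$ is therefore a mixture in which, with weight $\vartheta$, the output is drawn from $P_0$ regardless of the input. Mutual information is convex in the channel, so it is at most
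$$(1-\vartheta)h_2(p)\le h_2(p)\frac{\lambda_e}{1+\lambda_e}.$$
Since the $\xi_e$ are independent,
$$i(t)\le\sum_e\mathsf I(\xi_e;\tilde{\mathbf y}_t\mid\boldsymbol\xi_{-e})\le L_p\,u(t).\tag{10}$$

Combining (8) and (10) gives $i'\le N-i/L_p$. Also $i(0)\le\frac12\log\det(\mathbf I+\mathbf\Phi\mathbf\Phi^T)\le N/2$. Integration yields
$$i(t)\le NL_p(1-e^{-t/L_p})+N/2.$$
Subtract this from $\mathsf H(\boldsymbol\xi)=\bar sL_p$. ∎

**Proof of Lemma 6:** Take $\zeta<\min\{1,b\}/7$ and suppose that the conclusion fails. Set $\hat\xi_e=I(|\hat x_e|>\zeta)$, and replace $\hat{\boldsymbol\xi}$ by zero if it has more than $2\bar s$ ones.

With probability $1-o(1)$, the vector $\boldsymbol\xi$ has at most $3\bar s/2$ ones, and at most $2\zeta\bar s$ of them have $|x_e|\le2\zeta$. If also $\|\hat{\mathbf x}-\mathbf x\|^2\le\zeta^3\bar s$, no replacement occurs, and the Hamming distance between $\boldsymbol\xi$ and $\hat{\boldsymbol\xi}$ is at most $3\zeta\bar s$. In every case this distance is at most $2\bar s+\sum_e\xi_e$. Its mean is therefore eventually at most $7\zeta\bar s$. By subadditivity and concavity of entropy,
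$$\mathsf H(\boldsymbol\xi\mid\mathcal O)\le Mh_2(7\zeta p)=(7\zeta+o(1))\bar s\log(1/p),$$
which is a contradiction. ∎

**Proof of Theorem 3(i):** We use a prior that does not depend on $\mathbf A$ and prove a bound that is uniform over fixed $\mathbf A$. Invertible row operations and added rows lose no information. We may therefore assume that $\mathbf A$ has $m$ orthonormal rows.

Let $M=\binom d2$, $N=m(m+1)/2$ and $p=(1-\eta)k/d$, where $\eta\in(0,1/2)$ is a small constant. Write $\mathbf a\circ\mathbf b=(\mathbf a\mathbf b^T+\mathbf b\mathbf a^T)/\sqrt2$, and put
$$\mathbf X=\sum_{i<j}x_{ij}\,\mathbf e_i\circ\mathbf e_j,\qquad\mathbf\Phi\mathbf x=\mathbf A\mathbf X\mathbf A^T.$$
Identifying symmetric matrices isometrically with $\mathbb R^N$, we have $\|\mathbf\Phi\|_2\le1$. Take $t=\beta L$. Since $L_p\sim L$, Lemma 5 gives
$$\mathsf H(\boldsymbol\xi\mid\tilde{\mathbf y}_t)\ge\big(\alpha e^{-\beta}-\alpha+1-\eta-o(1)\big)\frac{dk}2L.\tag{11}$$
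The constant is positive for small $\eta$, because $\beta<\Lambda(\alpha)$.

Set $a^2=e^{2t}/(np)$. The assumption on $n$ gives $a^2\le2/(k\log^2d)$. Let $\mathcal E$ be the event that $\mathbf X\in\mathcal S_{k-1}$ and $\|a\mathbf X\|_2\le1/2$. The first condition holds with probability $1-o(1)$ by the Chernoff bound and (1).

For the second condition we use the following bound [17]. For fixed symmetric $d\times d$ matrices $\mathbf M_e$,
$$P\Big(\Big\|\sum_e\gamma_e\mathbf M_e\Big\|_2\ge b\Big)\le2d\exp\Big(-\frac{b^2}{2\|\sum_e\mathbf M_e^2\|_2}\Big).$$
Applied conditionally on $\boldsymbol\xi$, it gives $\|\mathbf X\|_2\le2\sqrt{k\log d}$ with probability $1-o(1)$. Hence $P(\mathcal E)\to1$. Define $\mathbf\Sigma=\mathbf I+a\mathbf X$ on $\mathcal E$ and $\mathbf\Sigma=\mathbf I$ otherwise. Then $\mathbf\Sigma\in\mathcal U_k$.

Let $\mathcal O$ be the $n$ sketched samples. On $\mathcal E$, each has law $\mathcal N(0,\mathbf I+a\mathbf\Phi\mathbf x)$. Compare this with $\mathcal N(0,\mathbf I+\mathbf P)$, where $\mathbf P$ is the Frobenius projection of $a\tilde{\mathbf y}_t$ onto the spectral ball of radius $1/2$. Both covariances have spectrum in $[1/2,3/2]$. Their Kullback–Leibler divergence is thus at most
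$$C\|a\mathbf\Phi\mathbf x-\mathbf P\|_F^2\le Ca^2\sigma_t^2\|\mathbf w\|^2.$$
Conditional mutual information is at most the mean divergence from any reference law that depends only on the conditioning variables. Therefore
$$\mathsf I(\mathbf x;\mathcal O\mid\tilde{\mathbf y}_t,I(\mathcal E))\le Cna^2\sigma_t^2N=CN,$$
and
$$\mathsf H(\boldsymbol\xi\mid\mathcal O)\ge\mathsf H(\boldsymbol\xi\mid\tilde{\mathbf y}_t)-CN-\log2.\tag{12}$$

Since $N=o(dkL)$, (11) and (12) verify the hypothesis of Lemma 6. Any $\hat{\mathbf\Sigma}$ gives an estimate with $\|\hat{\mathbf x}-\mathbf x\|\le\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F/a$ on $\mathcal E$. With probability at least $\zeta-o(1)$, the squared error of $\hat{\mathbf\Sigma}$ thus exceeds $\zeta^3a^2\bar s=\zeta^3MD^{2\beta}/n$. ∎

**Proof of Theorem 3(ii):** Fix a small $\eta>0$, and let $\mathbf G$ be the Gaussian sketch. For a set $J$ of $\lceil\eta d\rceil$ columns, a unit vector $\mathbf v$ and a small $b>0$,
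$$P(\|\mathbf G_J^T\mathbf v\|\le2b\sqrt d)\le(Cb/\sqrt\eta)^{\eta d}.$$
Take a union bound over at most $2^d$ sets $J$ and a $b/3$-net of size at most $(9/b)^m$. Recall that $m=o(d)$, and that $\|\mathbf G\|_2\le3\sqrt d$ with probability $1-o(1)$. For a small constant $b$, all the $\mathbf G_J$ then have least singular value at least $b\sqrt d$, with probability $1-o(1)$. After orthonormalizing the rows, the columns $\mathbf a_j$ satisfy
$$\sum_{j\in J}\mathbf a_j\mathbf a_j^T\succeq\kappa\mathbf I\quad\text{whenever }|J|\ge\eta d,\qquad\kappa=b^2/9.\tag{13}$$

Fix such a sketch, and let $t\ge\eta L$. Let $\mathbf P_\xi$ project onto the orthogonal complement of the vectors $\boldsymbol\phi_{ij}=\mathbf a_i\circ\mathbf a_j$ with $\xi_{ij}=1$. With probability $1-o(1)$, its trace is at least $N-dk/2$, which is of order $dk$. Call a pair $e$ *weak* if $\|\mathbf P_\xi\boldsymbol\phi_e\|^2\le\sigma_t^2/\eta$.

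Suppose that more than $\eta d^2$ pairs are weak. Then at least $\eta d$ indices each have at least $\eta d$ weak partners. Sum over these ordered pairs and apply (13) in each factor. This gives
$$d^2\sigma_t^2/\eta\ \ge\ \kappa^2\sum_{r,r'\le m}\|\mathbf P_\xi(\mathbf e_r\circ\mathbf e_{r'})\|^2=2\kappa^2\operatorname{tr}\mathbf P_\xi.$$
The left side is at most $dkD^{-2\eta}/\eta=o(dk)$, a contradiction.

Every pair that is not weak has $\lambda_e\ge\sigma_t^{-2}\|\mathbf P_\xi\boldsymbol\phi_e\|^2\ge1/\eta$. By (9), $u(t)\ge(1-4\eta)\bar s$ for all $t\ge\eta L$. Integrating (8) gives
$$i(\beta L)\le N/2+\eta NL+\big(N-(1-4\eta)\bar s\big)\beta L.$$
Consequently
$$\mathsf H(\boldsymbol\xi\mid\tilde{\mathbf y}_{\beta L})\ge\big(1-\beta(\alpha-1)-O(\eta)-o(1)\big)\frac{dk}2L.$$
The constant is positive for small $\eta$. Use this bound in place of (11) and finish as in part (i). ∎

## APPENDIX C

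We prove Theorem 4. Here $D=M/s$ and $L=\log D$.

*Lower bound.* We may assume that $\mathbf\Phi$ has orthonormal rows. Choose $\max\{\beta,0\}<\beta'<\Lambda(\alpha)$. Use the prior of Appendix B with $p=(1-\eta)s/M$ and $t=\beta'L$, and take the perturbation $\mathbf w\sim\mathcal N(0,\sigma_t^2\mathbf I_M)$. The observation then has the law of $\tilde{\mathbf y}_t$.

With probability $1-o(1)$, the input is admissible for $\tau=\sqrt s\,D^{-\beta'}$. A scheme would give squared error at most $sD^{2(\beta-\beta')}=o(s)$ with probability at least $1-\delta-o(1)$. For small $\eta$ and $\delta$, this contradicts Lemmas 5 and 6.

*Upper bound.* Choose $1<\alpha_0<\alpha_1<\alpha$ and $v_0>0$ such that $h=\Lambda(\alpha_0)$ satisfies $h+v_0<\beta$. Hash the coordinates independently into $B=\lfloor\alpha_1s/Q\rfloor$ blocks of $Q$ rows each. Within its block, coordinate $e$ has column $D^{-\ell_e}\mathbf g_e$, where $\mathbf g_e\sim\mathcal N(0,\mathbf I_Q)$ and $h-\ell_e$ has density $\psi(y)=e^y/(e^h-1)$ on $(0,h)$.

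The tail function $\Psi$ of this density satisfies
$$\psi+\Psi\le\frac{e^h}{e^h-1}=\alpha_0.$$
So (5) holds with a single depth in place of $\ell+\ell'$.

Solve (3) in each block, with $\nu=\tau/\sqrt B$ and without the matching restriction. Lemma 2 is now immediate, because $\sum_ew_e\mathbf g_e\sim\mathcal N(0,\|\mathbf w\|^2\mathbf I_Q)$. In Step 1 of Lemma 3, the summands are independent and $s/B\to Q/\alpha_1$. Steps 2 and 3 are unchanged, apart from writing $\tau^2/(B\nu^2)=1$ for the noise term. The main step therefore leaves $O(qB)=O(s/q)$ exceptional coordinates in expectation. The error elsewhere is at most $3qD^{h+v_0}\tau$.

For each correction round use one matrix $\mathbf A_j$, with $M$ in place of $d$, $B_j=\lfloor\rho N/(q_0j^4)\rfloor$ and $\rho=(1-\alpha_1/\alpha)/5$. Two coordinates collide with probability $1/B_j$, so no pruning is needed. With $s_j=\varrho_jN$, the argument of Appendix A gives
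$$\varrho_{j+1}=C_1j^{10}\varrho_j^2,\qquad\tau_{j+1}=C_1jM^{2/q_j}\tau_j.$$
For small $\varrho_1$, the exceptional set is empty after $O(\log L)$ rounds. The final error is at most $D^{h+v_0+4/(cq_0)+o(1)}\tau$, which is at most $D^\beta\tau$ for large $q_0$. ∎
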